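\documentclass[english,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{babel,lmodern}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}

\begin{document}

\begin{center}
{\Large\bfseries A short proof of Fr\'echet differentiability in the\\[2pt]
optimal control of anisotropic Allen-Cahn equations}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\textbf{Abstract.}
A theorem of Blank and Meisinger states that, after implicit time discretization, the solution of an anisotropic Allen-Cahn equation is a Fr\'echet differentiable function of a distributed $L^2$-control. We give a short proof. The solution of the linearized equation is inserted into the nonlinear one, and compactness of the linearized solution operator shows that the residual is small uniformly in the direction. No preliminary proof of G\^ateaux differentiability is needed. The argument also gives continuity of the derivative and admits the critical integrability exponent for the potential. Finally, an example shows that the compactness cannot be dropped.
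\end{abstract}

\section{Introduction}\label{sec:intro}

The purpose of this note is to simplify the derivation of first order conditions for the control of anisotropic phase field models. On a bounded Lipschitz domain $\Omega\subset\mathbb{R}^d$ such a model is determined by the energy
\[
\mathcal{E}(y)=\int_\Omega \varepsilon A(\nabla y)+\varepsilon^{-1}\psi(y)\,dx
\]
with an anisotropy function $A$, a potential $\psi$ and an interface parameter $\varepsilon>0$. Adding a source $u$ to its scaled gradient flow gives
\[
\varepsilon\partial_t y-\varepsilon\operatorname{div}A'(\nabla y)+\varepsilon^{-1}\psi'(y)=u
\]
with natural boundary conditions. The source is to be chosen such that an initial state $y_0\in H^1(\Omega)$ is steered close to a target $y_\Omega\in L^2(\Omega)$ at time $T$.

We work with the time-discrete problem of Blank and Meisinger \cite{BM1,BM2}. Write $V=H^1(\Omega)$ and $H=L^2(\Omega)\subset V'$. The $L^2$-product and its norm are $(\cdot,\cdot)$ and $\norm{\cdot}$, and $\langle\cdot,\cdot\rangle$ is the pairing of $V'$ with $V$. Given $0=t_0<\dots<t_N=T$, put $\tau_j=t_j-t_{j-1}$ and $\tau=\max_j\tau_j$. Controls and states are constant on each time interval, so they are elements of $U_\tau=H^N$ and $Y_\tau=V^N$. The space $U_\tau$ carries the product $(u_\tau,v_\tau)_\tau=\sum_j\tau_j(u_j,v_j)$. For $\lambda>0$ one minimizes
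\begin{equation}\label{cost}
J(y_\tau,u_\tau)=\frac12\norm{y_N-y_\Omega}^2+\frac{\lambda}{2\varepsilon}\sum_{j=1}^N\tau_j\norm{u_j}^2
\end{equation}
under the constraint that, for $j=1,\dots,N$ and all $\varphi\in V$,
\begin{equation}\label{state}
\tfrac{\varepsilon}{\tau_j}(y_j-y_{j-1},\varphi)+\varepsilon(A'(\nabla y_j),\nabla\varphi)+\tfrac1\varepsilon(\psi'(y_j),\varphi)=(u_j,\varphi).
\end{equation}
The result we reprove is \cite[Theorem 2.4 and Corollary 2.5]{BM2}: the control-to-state operator $S_\tau:U_\tau\to Y_\tau$ and the reduced cost $j_\tau(u_\tau)=J(S_\tau(u_\tau),u_\tau)$ are Fr\'echet differentiable, and the gradient of $j_\tau$ is given by a discrete adjoint state. The regularization of nonsmooth anisotropies, which is also studied in \cite{BM2}, is not considered here.

The difficulty is that the quasilinear term is in general not Fr\'echet differentiable from $V$ to $V'$, so the usual implicit function theorem does not apply in these spaces. See \cite{W14} for a general treatment of such norm gaps. The proof in \cite[Theorems 2.2 and 2.3]{BM2} follows Casas and Fern\'andez \cite{CF}. It extracts a weak limit of difference quotients, identifies this limit, and obtains strong convergence by means of Cholesky factors of $A''$ and convergence of norms. This gives G\^ateaux differentiability, and a second argument passes to the Fr\'echet derivative.

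Two later works are closest to our proof. Wachsmuth \cite[Theorem 12]{W22} obtains directional derivatives for strongly monotone generalized equations by comparing the solution with an approximate one built from the linearized problem. For a semilinear equation, Christof \cite[Corollary 4.9]{C} deduces Fr\'echet differentiability on $L^2$ from G\^ateaux differentiability on $H^{-1}$, a Lipschitz bound and the compactness of $L^2\hookrightarrow H^{-1}$. These arguments could be applied to \eqref{state} one after the other: one would prove G\^ateaux differentiability on $V'$, improve it to Hadamard differentiability, and restrict to $H$. We borrow both the comparison and the use of the compact imbedding. Our observation is that the intermediate differentiability statements become unnecessary if compactness is applied to the \emph{linearized} solutions at the outset. The Fr\'echet remainder is then bounded by the single chain of inequalities \eqref{main}.

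The following hypotheses are in force throughout.

\begin{assumptions}\label{assu}\hfill
\begin{itemize}
\item[a.] $A\in C^2(\mathbb{R}^d)$, the Hessian $A''$ is bounded, and $A''\geq c_A I$ for some $c_A>0$.
\item[b.] $\psi\in C^2(\mathbb{R})$ and $\psi''\geq -C_\psi$, where $C_\psi\geq0$ and $C_\psi\tau<\varepsilon^2$. The map $y\mapsto\psi''(y)$ is continuous from $V$ to $L^q(\Omega)$ for some $q\in(1,\infty)$ with $q\geq d/2$.
\end{itemize}
\end{assumptions}

They are implied by \cite[Assumptions 1.1]{BM2}. Indeed, the strong monotonicity of $A'$ required there gives $A''\geq c_AI$. Moreover, $\psi$ is there a $C^1_{\mathrm{loc}}$-limit of functions with second derivative at least $-C_\psi$, so $s\mapsto\psi'(s)+C_\psi s$ is nondecreasing. In \cite{BM2} the exponent satisfies $q>\max\{d/2,1\}$. Since we allow $q=d/2$ for $d\geq3$, the double-well potential $\psi(s)=\frac14(1-s^2)^2$ is covered, with $q=2$, for $d\leq4$ instead of $d\leq3$.

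Apart from elementary calculus and integration theory we use three standard facts.
\begin{itemize}
\item H\"older's inequality and the Sobolev imbedding $V\hookrightarrow L^{2q/(q-1)}(\Omega)$ give
\begin{equation}\label{holder}
\int_\Omega|mz\varphi|\,dx\leq C\norm{m}_{L^q(\Omega)}\norm{z}_V\norm{\varphi}_V .
\end{equation}
\item The imbedding $H\hookrightarrow V'$ has norm at most one and is compact, being the adjoint of Rellich's compact imbedding $V\hookrightarrow H$.
\item Let $G:V\to V'$ be continuous, let $\alpha>0$, and let $\langle G(w)-G(\tilde w),w-\tilde w\rangle\geq\alpha\norm{w-\tilde w}_V^2$ for all $w,\tilde w\in V$. Then $G$ is bijective by the Browder-Minty theorem \cite[Theorem 26.A]{Z}.
\end{itemize}

Section~\ref{sec:diff} contains the complete proof. We treat one time step, then the whole scheme, and then the adjoint equation. Section~\ref{sec:compact} is not needed for the proof and explains why compactness has to enter.

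\section{Fr\'echet differentiability of the time-discrete state and of the reduced cost}\label{sec:diff}

We begin with a fixed time step $j$ and suppress this index for the moment. Put $\zeta(s)=\varepsilon^{-2}\psi'(s)+s/\tau_j$, and define the operator of this step and its formal linearization by
\begin{align*}
\langle F(y),\varphi\rangle&=(A'(\nabla y),\nabla\varphi)+(\zeta(y),\varphi),\\
\langle L(y)z,\varphi\rangle&=(A''(\nabla y)\nabla z,\nabla\varphi)+(\zeta'(y)z,\varphi)
\end{align*}
for $y,z,\varphi\in V$. Here $(\cdot,\cdot)$ stands for the integral of the product. Equation \eqref{state} becomes
\begin{equation}\label{step}
F(y_j)=\tfrac1\varepsilon u_j+\tfrac1{\tau_j}y_{j-1}.
\end{equation}
By Assumptions~\ref{assu} and \eqref{holder}, each $L(y):V\to V'$ is bounded, linear and symmetric, and
\begin{equation}\label{coercive}
\langle L(y)z,z\rangle\geq\alpha\norm{z}_V^2,\qquad
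\alpha:=\min\{c_A,\ \tau^{-1}-\varepsilon^{-2}C_\psi\}>0 .
\end{equation}
Note that $\alpha=c_A$ for all small $\tau$. The first lemma collects the basic properties of $F$ and $L$, including the unique solvability of \eqref{step}.

\begin{lemma}\label{lem}
Under Assumptions~\ref{assu} the following holds.
\begin{itemize}
\item[a)] The map $(y,z)\mapsto L(y)z$ is continuous from $V\times V$ to $V'$.
\item[b)] $F$ maps $V$ into $V'$, and $F(y+z)-F(y)=\int_0^1L(y+sz)z\,ds$ for all $y,z\in V$.
\item[c)] Each of the maps $G=F$ and $G=L(y)$, $y\in V$, is a bijection from $V$ to $V'$ with
\begin{equation}\label{stab}
\alpha\norm{w-\tilde w}_V\leq\norm{G(w)-G(\tilde w)}_{V'}\qquad\forall w,\tilde w\in V.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $y_n\to y$ and $z_n\to z$ in $V$. Then $\zeta'(y_n)\to\zeta'(y)$ in $L^q(\Omega)$, so $\zeta'(y_n)z_n\to\zeta'(y)z$ in $V'$ by \eqref{holder}. For the principal part we have
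\[
\norm{A''(\nabla y_n)\nabla z_n-A''(\nabla y)\nabla z}
\leq C\norm{\nabla z_n-\nabla z}+\norm{(A''(\nabla y_n)-A''(\nabla y))\nabla z}.
\]
Every subsequence has a further subsequence along which $\nabla y_n\to\nabla y$ almost everywhere. Along it the last term tends to zero by dominated convergence, since $A''$ is bounded and continuous. Hence this term tends to zero along the whole sequence.

b) At almost every point of $\Omega$ apply the fundamental theorem of calculus to
$s\mapsto A'(\nabla y+s\nabla z)^T\nabla\varphi+\zeta(y+sz)\varphi$, and integrate over $\Omega$. Fubini's theorem applies by \eqref{holder}, because $A''$ is bounded and $\norm{\zeta'(y+sz)}_{L^q(\Omega)}$ is continuous in $s\in[0,1]$. Since $F(0)\in V'$, the case $y=0$ shows that $F$ is well defined with values in $V'$. The general case is the asserted identity.

c) By a) and b) the map $F$ is continuous. Testing b) with $z$ and using \eqref{coercive} gives $\langle F(y+z)-F(y),z\rangle\geq\alpha\norm{z}_V^2$. Thus $F$ and $L(y)$ are both continuous and strongly monotone with constant $\alpha$. This implies \eqref{stab} and, by the Browder-Minty theorem, bijectivity.
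\end{proof}

Let $S:H\to V$ be the restriction of $F^{-1}$ to $H$. To differentiate $S$ we check how well the linear prediction of $S(g+h)$ satisfies the nonlinear equation.

\begin{theorem}\label{th:step}
Under Assumptions~\ref{assu} the operator $S:H\to V$ is continuously Fr\'echet differentiable, and $S'(g)h=L(S(g))^{-1}h$. In particular $\norm{S'(g)h}_V\leq\alpha^{-1}\norm{h}$ for all $g,h\in H$.
\end{theorem}

\begin{proof}
Fix $g\in H$ and put $y=S(g)$. As $H\hookrightarrow V'$ is compact, the set
\[
K:=\{L(y)^{-1}v : v\in H,\ \norm{v}\leq1\}
\]
is relatively compact in $V$. Consequently
\begin{equation}\label{omega}
\omega(\rho):=\sup\bigl\{\norm{L(\tilde y)k-L(y)k}_{V'} : k\in K,\ \norm{\tilde y-y}_V\leq\rho/\alpha\bigr\}\to0
\quad\text{as }\rho\to0 .
\end{equation}
Otherwise there would be $y_n\to y$ and $k_n\in K$, without loss of generality convergent in $V$, such that $\norm{L(y_n)k_n-L(y)k_n}_{V'}$ stays away from zero. This contradicts Lemma~\ref{lem}\,a).

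Now let $0\neq h\in H$ and $z=L(y)^{-1}h$. Then $z/\norm{h}\in K$ and $\norm{z}_V\leq\norm{h}/\alpha$. Since $F(S(g+h))=g+h=F(y)+L(y)z$, parts c) and b) of Lemma~\ref{lem} give
\begin{equation}\label{main}
\begin{aligned}
\alpha\norm{S(g+h)-(y+z)}_V
&\leq\norm{F(y)+L(y)z-F(y+z)}_{V'}\\
&\leq\int_0^1\norm{L(y)z-L(y+sz)z}_{V'}\,ds
\;\leq\;\omega(\norm{h})\,\norm{h}.
\end{aligned}
\end{equation}
By \eqref{omega} this is Fr\'echet differentiability at $g$ with the stated derivative.

For the continuity of $S'$ put $\tilde y=S(g+h)$, so that $\norm{\tilde y-y}_V\leq\norm{h}/\alpha$. If $\norm{v}\leq1$, then $k=S'(g)v\in K$, and \eqref{stab} for $G=L(\tilde y)$ yields
\begin{equation}\label{C1}
\alpha\norm{S'(g+h)v-S'(g)v}_V\leq\norm{L(y)k-L(\tilde y)k}_{V'}\leq\omega(\norm{h}).
\end{equation}
Hence $S'(g+h)\to S'(g)$ in the operator norm as $h\to0$.
\end{proof}

What remains is the chain rule and a summation, which we carry out as in \cite{BM2}. We restore the index and write $S_j$ and $L_j$ for the operators of the $j$-th step. By \eqref{step} the scheme \eqref{state} has exactly one solution, namely
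\[
y_j=S_j\bigl(\tfrac1\varepsilon u_j+\tfrac1{\tau_j}y_{j-1}\bigr),\qquad j=1,\dots,N.
\]
The value $y_0$ does not depend on $u_\tau$. If $u_\tau\mapsto y_{j-1}$ is of class $C^1$ from $U_\tau$ to $V\hookrightarrow H$, then Theorem~\ref{th:step} and the chain rule show the same for $u_\tau\mapsto y_j$. By induction this holds for every $j$, and the derivatives $z_j$ of $y_j$ in a direction $v_\tau\in U_\tau$ are determined by
\begin{equation}\label{lin}
z_0=0,\qquad L_j(y_j)z_j=\tfrac1\varepsilon v_j+\tfrac1{\tau_j}z_{j-1}.
\end{equation}
As $J$ is a continuous quadratic functional on $Y_\tau\times U_\tau$, we have proved the main result.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{assu} the maps $S_\tau:U_\tau\to Y_\tau$ and $j_\tau:U_\tau\to\mathbb{R}$ are continuously Fr\'echet differentiable. With $y_\tau=S_\tau(u_\tau)$ and $z_0=0$, the derivative $z_\tau=S_\tau'(u_\tau)v_\tau$ is the unique solution in $Y_\tau$ of
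\[
\tfrac\varepsilon{\tau_j}(z_j-z_{j-1},\varphi)+\varepsilon(A''(\nabla y_j)\nabla z_j,\nabla\varphi)+\tfrac1\varepsilon(\psi''(y_j)z_j,\varphi)=(v_j,\varphi)
\]
for all $\varphi\in V$ and $j=1,\dots,N$, and
\[
j_\tau'(u_\tau)v_\tau=(y_N-y_\Omega,z_N)+\tfrac\lambda\varepsilon(u_\tau,v_\tau)_\tau .
\]
\end{theorem}

To eliminate $z_N$ from this formula, define the adjoint state $p_\tau=(p_1,\dots,p_N)\in V^N$ by
\begin{equation}\label{adj}
p_{N+1}=y_N-y_\Omega,\qquad L_j(y_j)p_j=\tfrac1{\tau_j}p_{j+1},\qquad j=N,\dots,1.
\end{equation}
These equations are uniquely solvable by Lemma~\ref{lem}\,c). The symmetry of $L_j(y_j)$ and \eqref{lin} give
\[
(p_{j+1},z_j)=\tau_j\langle L_j(y_j)z_j,p_j\rangle=\tfrac{\tau_j}\varepsilon(p_j,v_j)+(p_j,z_{j-1}).
\]
Summing over $j$ we find $(y_N-y_\Omega,z_N)=\frac1\varepsilon(p_\tau,v_\tau)_\tau$, and with it the first order condition.

\begin{corollary}
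Under Assumptions~\ref{assu} the gradient of $j_\tau$ in $U_\tau$ is
\[
\nabla j_\tau(u_\tau)=\tfrac1\varepsilon(\lambda u_\tau+p_\tau)
\]
with $p_\tau$ from \eqref{adj}. In particular every local minimizer of $j_\tau$ satisfies $\lambda u_\tau+p_\tau=0$.
\end{corollary}

\section{The role of the compact imbedding}\label{sec:compact}

Compactness of $H\hookrightarrow V'$ was used once, in \eqref{omega}. We show that Theorem~\ref{th:step} fails if $H$ is replaced by $V'$, even for smooth data in one dimension. Take
\[
\Omega=(0,1),\qquad A(\xi)=\xi^2+1-\cos\xi,\qquad\psi=0,\qquad N=1,\qquad\tau_1=1 .
\]
Then $1\leq A''\leq3$ and $F(0)=0$, and every $L(y)$ has norm at most $3$. For $0<r<1$ let $w_r(x)=\pi\min\{x,r\}$, so that $\norm{w_r}_V^2\leq2\norm{w_r'}^2=2\pi^2r$. Since $w_r'$ takes only the values $0$ and $\pi$, we have $A''(0)w_r'-A'(w_r')=w_r'$. Testing with $w_r$ therefore gives
\begin{equation}\label{ex}
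\norm{L(0)w_r-F(w_r)}_{V'}\geq\frac{\norm{w_r'}^2}{\norm{w_r}_V}\geq\tfrac12\norm{w_r}_V .
\end{equation}
By Lemma~\ref{lem}\,a) and b) the only candidate for $F'(0)$ is $L(0)$. So $F:V\to V'$ is not Fr\'echet differentiable at $0$, and by b) the map $y\mapsto L(y)$ is not continuous in the operator norm. Next put $h_r=F(w_r)$. Then $0<\norm{h_r}_{V'}\leq3\norm{w_r}_V\to0$ as $r\to0$, and \eqref{ex} implies
\[
\norm{F^{-1}(h_r)-L(0)^{-1}h_r}_V\geq\tfrac13\norm{L(0)w_r-h_r}_{V'}\geq\tfrac1{18}\norm{h_r}_{V'} .
\]
A Fr\'echet derivative of $F^{-1}:V'\to V$ at $0$ would agree with $L(0)^{-1}$ on the dense subspace $H$ by Theorem~\ref{th:step}, and hence everywhere. Thus no such derivative exists.

The lack of norm continuity of $L$ also bears on the proof of \cite[Theorem 2.3]{BM2}. There an integral of the form $\int_\Omega\nabla z^T(A''(\nabla y_n)-A''(\nabla y))\nabla w\,dx$ is bounded by $\norm{\nabla z}\,\norm{\nabla w}$ times a norm of the matrix difference. H\"older's inequality calls for the $L^\infty$-norm, whereas the convergence invoked there is in $L^2$, so this step needs an additional argument. Estimate \eqref{C1} supplies one: it suffices that $L(y_n)z\to L(y)z$ uniformly for $z$ in the relatively compact set $K$.

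\end{document}
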